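# A Game with Uniquely Solvable Subproblems Separating the Standard and Modified Augmented Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Steck showed that the standard augmented Lagrangian method can fail if it alternates between local minimizers of nonconvex subproblems. We show that, for generalized Nash equilibrium problems, failure requires no choice among subproblem solutions. We construct a two-player game with a common strongly convex quadratic cost, six affine constraints and one equilibrium, in which every subproblem has exactly one solution. The modified (safeguarded) method always converges on this game. The standard method, for every choice of its parameters, diverges from an open set of initial multipliers. We also study whether a faster penalty update can replace the safeguard. For affine problems with $m$ constraints, a nonsingular cost matrix, uniquely solvable subproblems and a nonempty bounded set of KKT points, increasing a penalty parameter $\rho\ge1$ to at least $\rho^{m+1}$ suffices. No update of order $\rho^q$ with an integer $1\le q\le m/6$ does. If the coupling may be nonlinear, every update function fails on some smooth game.

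## 1 Introduction

The standard augmented Lagrangian method (ALM) passes its current multiplier estimate to the next subproblem. The modified ALM [1] first replaces this estimate by an element of a bounded set. The usual evidence that this safeguard matters is the example of Kanzow and Steck [10],
$$\min\ x\quad\text{s.t.}\quad 1-x^3\le0 .$$
If the subproblem solver alternates between two local minimizers, then the standard ALM has a feasible limit point which is not a KKT point. The modified ALM has the solution as a limit point, along with an infeasible one.

This example leaves two questions open. First, is the safeguard still needed if each subproblem has only one solution and this solution is computed exactly? Second, the failure is traced in [10] to the size of the multiplier relative to the penalty parameter. Could one dispense with the safeguard by increasing the penalty parameter faster?

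For convex optimization, exact subproblem solutions make the standard ALM a proximal point method for a monotone operator [14], and no safeguard is needed. We therefore turn to the other two problem classes mentioned in [10], generalized Nash equilibrium problems and quasi-variational inequalities, for which modified ALMs were developed in [9, 11, 13]. We consider KKT systems
$$Mx+p+A\lambda=0,\qquad \min\{-g(x),\lambda\}=0, \tag{1}$$
where $M\in\mathbb R^{n\times n}$ is nonsingular, $p\in\mathbb R^n$, $A\in\mathbb R^{n\times m}$, and $g:\mathbb R^n\to\mathbb R^m$ is continuous. We call (1) *affine* if $g$ is affine.

Such a system describes the equilibria of a game in which player $\nu$ minimizes a quadratic cost, convex in the player's own variable $x^\nu$, subject to $A_\nu^Tx^\nu+h_\nu(x^{-\nu})\le0$. Here $x^{-\nu}$ collects the variables of the other players, and $A$ is block diagonal with blocks $A_\nu$. Quadratic programs are the one-player case.

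We call (1) *well-posed* if its set of KKT points is nonempty and bounded, and each subproblem has exactly one solution, which depends continuously on the multiplier estimate. We allow a general increase $\rho\mapsto\varphi(\rho)$ of the penalty parameter in place of $\rho\mapsto\gamma\rho$. On well-posed problems, the modified ALM always approaches the solution set (Theorem 2.7). For the standard ALM, we prove the following.

* For every integer $q\ge1$, there is a well-posed affine game with $6q$ constraints on which the method diverges from an open set of initial multipliers whenever $\varphi(\rho)=O(\rho^q)$. The game does not depend on the algorithmic parameters, although the open set does. The usual method is the case $q=1$ (Theorem 3.2).
* The exponent has the right order. On a well-posed affine problem with $m$ constraints, the method approaches the solution set from every starting point if $\varphi(\rho)\ge\rho^{m+1}$ for $\rho\ge1$ (Theorem 2.5).
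* For every $\varphi$, there is a smooth well-posed game with six constraints on which the method diverges from an open set of initial multipliers (Theorem 3.2).
* With two further constraints, and data depending on the parameters, both failures occur from the default initial multiplier $\lambda^0=0$ (Theorem 3.6).

We are not aware of an earlier separation of the two methods with uniquely solvable subproblems, or of earlier bounds of this kind on the penalty update. Recent work gives conditions under which limits of unsafeguarded methods are KKT points [3], or lets the safeguard grow more slowly than the penalty parameter [2, 5]. It does not decide the two questions above.

Our positive results are related to the theory of $P_0$ complementarity problems. Facchinei and Kanzow [7] analyze Tikhonov regularization for such problems. Yamashita, Imai and Fukushima [15] analyze a proximal point method whose parameters are tied to the size of the iterates. Lemma 2.2 and Theorems 2.4 and 2.7 adapt the stability ideas of these papers and are included, with short proofs, for completeness. Our example borrows the pattern of three cyclically inhibiting units from mathematical biology [6, 12].

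Section 2 states the two methods and proves the convergence results. Section 3 contains the example, its analysis and a sample run. Section 4 discusses what remains open.

**Notation:** The norm is Euclidean. Minima, inequalities and the positive part $z_+$ of vectors are understood componentwise.

## 2 Preliminaries

For $\rho>0$ and a multiplier estimate $u\in\mathbb R^m$, the augmented Lagrangian subproblem is
$$Mx+p+A\,(u+\rho g(x))_+=0. \tag{2}$$
For a game, (2) says that each player globally minimizes that player's augmented Lagrangian. Put
$$x(\lambda)=-M^{-1}(p+A\lambda),\qquad G(\lambda)=g(x(\lambda)).$$
The relations $x=x(\lambda)$ and $\lambda=(u+\rho g(x))_+$ give a bijection between the solutions of (2) and those of
$$\lambda=(u+\rho G(\lambda))_+,\qquad\text{equivalently}\qquad \min\Big\{\lambda,\ \frac{\lambda-u}{\rho}-G(\lambda)\Big\}=0. \tag{3}$$
Let $e(\lambda)=\|\min\{\lambda,-G(\lambda)\}\|$ and $\Lambda=\{\lambda\mid e(\lambda)=0\}$. The solutions of (1) are the pairs $(x(\lambda),\lambda)$ with $\lambda\in\Lambda$. Every solution of (3) satisfies
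$$e(\lambda)\le\|\lambda-u\|/\rho. \tag{4}$$

**Definition 2.1.** *Problem (1) is* well-posed *if*

*(a) for all $\rho>0$ and $u\in\mathbb R^m$, equation (3) has exactly one solution $J_\rho(u)$, and each map $J_\rho$ is continuous;*

*(b) $\Lambda$ is nonempty and bounded.*

Note that $J_\rho(\lambda^*)=\lambda^*$ for all $\lambda^*\in\Lambda$.

**Lemma 2.2.** *Let (1) be well-posed. For every $\varepsilon>0$ there is a $\delta>0$ such that $\operatorname{dist}(J_\rho(u),\Lambda)<\varepsilon$ whenever $1+\|u\|\le\delta\rho$.*

*Proof.* On the compact set $\Sigma=\{\lambda\mid\operatorname{dist}(\lambda,\Lambda)=\varepsilon\}$, the function $e$ has a positive minimum $\eta$. Let $C\ge1$ bound the norm on $\Sigma\cup\Lambda$, and choose $\delta<\eta/(2C)$. Fix $\lambda^*\in\Lambda$, and let $v$ lie on the segment from $\lambda^*$ to $u$. If $J_\rho(v)\in\Sigma$, then (4) gives
$$\eta\le(2C+\|u\|)/\rho\le2C\delta,$$
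a contradiction. Thus the continuous function $v\mapsto\operatorname{dist}(J_\rho(v),\Lambda)$ vanishes at $\lambda^*$ and never equals $\varepsilon$ on the segment. Its value at $u$ is therefore less than $\varepsilon$. □

### 2.1 The Standard Method

An *update function* is a nondecreasing map $\varphi:(0,\infty)\to(0,\infty)$ such that $\varphi(\rho)\ge\gamma\rho$ for some $\gamma>1$ and all $\rho$. For $\varphi(\rho)=\gamma\rho$, the following is Algorithm 2.2 of [10], written for (1) with exact subproblem solutions.

**Algorithm 2.3.** *(Standard ALM)*

*(S.0) Choose $\lambda^0\ge0$, $\rho_0>0$, $\tau\in(0,1)$ and an update function $\varphi$. Put $k:=0$.*

*(S.1) Put $u^k:=\lambda^k$.*

*(S.2) Let $x^{k+1}$ solve (2) for $(u,\rho)=(u^k,\rho_k)$, and put $\lambda^{k+1}:=(u^k+\rho_kg(x^{k+1}))_+$.*

*(S.3) Compute*
$$V^{k+1}:=\Big\|\min\Big\{-g(x^{k+1}),\frac{u^k}{\rho_k}\Big\}\Big\|=\frac{\|\lambda^{k+1}-u^k\|}{\rho_k}. \tag{5}$$
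*Put $\rho_{k+1}:=\varphi(\rho_k)$ if $k\ge1$ and $V^{k+1}>\tau V^k$, and $\rho_{k+1}:=\rho_k$ otherwise.*

*(S.4) Increase $k$ by one and return to (S.1).*

We omit the stopping test and say that a run *succeeds* if $\operatorname{dist}(\lambda^k,\Lambda)\to0$. Since $x^k=x(\lambda^k)$ for $k\ge1$, the pairs $(x^k,\lambda^k)$ then approach the solution set of (1). If $(\rho_k)$ is bounded, then it is eventually constant and $V^k\to0$ geometrically.

The ratio $\|\lambda^k\|/\rho_k$ singled out in [10] is the only possible obstruction to success.

**Theorem 2.4.** *Let (1) be well-posed. A run of Algorithm 2.3 succeeds unless $\rho_k\to\infty$ and $\liminf_k\|\lambda^k\|/\rho_k>0$.*

*Proof.* If $(\rho_k)$ is bounded, then $(\lambda^k)$ is a Cauchy sequence by (5), and its limit lies in $\Lambda$ by (4).

Now let $\rho_k\to\infty$ and $\liminf_k\|\lambda^k\|/\rho_k=0$. Take $\delta$ from Lemma 2.2 for $\varepsilon=1$. Choose $k$ such that $\delta\rho_k$ exceeds both $1+\|\lambda^k\|$ and $2+\max_{\lambda\in\Lambda}\|\lambda\|$. By induction, $\operatorname{dist}(\lambda^l,\Lambda)<1$ for all $l>k$. Hence the multipliers are bounded, and Lemma 2.2 with arbitrary $\varepsilon$ gives the claim. □

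For affine problems, a sufficiently fast update removes the obstruction.

**Theorem 2.5.** *Let (1) be well-posed and affine, and let $\varphi(\rho)\ge\rho^{m+1}$ for $\rho\ge1$. Then every run of Algorithm 2.3 succeeds.*

*Proof.* Write $G(\lambda)=h-N\lambda$. Then (3) is the linear complementarity problem with matrix $I+\rho N$ and vector $-u-\rho h$. Such a problem has a unique solution for every vector if and only if all principal minors of its matrix are positive [4, Thm. 3.3.7]. Letting $\rho\to\infty$ shows that all principal minors of $N$ are nonnegative. Expanding the determinant, we obtain
$$\det(I+\rho N_{\alpha\alpha})\ge1$$
for every index set $\alpha$.

The space $\mathbb R^m$ is covered by finitely many polyhedra, one for each $\alpha$, on which
$$J_\rho(u)_\alpha=(I+\rho N_{\alpha\alpha})^{-1}(u+\rho h)_\alpha$$
and the other components vanish. By Cramer's rule, there is a $C$ such that $J_\rho$ has Lipschitz constant at most $C\rho^{m-1}$ for all $\rho\ge1$.

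For $k\ge1$, the second form of (3) shows that
$$\lambda^k=J_{\rho_k}\Big(\lambda^k+\frac{\rho_k}{\rho_{k-1}}(\lambda^{k-1}-\lambda^k)\Big).$$
Comparing this with $\lambda^{k+1}=J_{\rho_k}(\lambda^k)$ gives
$$V^{k+1}\le C\rho_k^{m-1}V^k\qquad\text{if }\rho_k\ge1. \tag{6}$$

By Theorem 2.4, we may assume $\rho_k\to\infty$. Let $r_1<r_2<\cdots$ be the values of $(\rho_k)$ which exceed $\max\{1,\rho_0\}$, and let $k_l$ be the first index with $\rho_{k_l}=r_l$. We have $V^{k+1}\le\tau V^k$ for $k_l\le k\le k_{l+1}-2$, and we use (6) for $k=k_{l+1}-1$. With $D=C+1/(1-\tau)$, it follows that
$$\sum_{k=k_l}^{k_{l+1}-1}V^{k+1}\le Dr_l^{m-1}V^{k_l}\le D^l(r_1\cdots r_l)^{m-1}V^{k_1}.$$
The second inequality follows inductively from the first, since the sum contains $V^{k_{l+1}}$.

From $r_{i+1}\ge r_i^{m+1}$ we get $r_1\cdots r_l\le r_l^{(m+1)/m}$. Hence, by (5),
$$\frac{\|\lambda^{k_{l+1}}-\lambda^{k_1}\|}{r_{l+1}}\le\frac{l\,r_l\,D^l\,r_l^{(m^2-1)/m}\,V^{k_1}}{r_l^{m+1}}=l\,D^l\,r_l^{-1/m}\,V^{k_1}.$$
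This tends to zero because $r_l\ge r_1^{(m+1)^{l-1}}$ and $r_1>1$. Theorem 2.4 completes the proof. □

For a quadratic program, the matrix $N=A^TM^{-1}A$ is symmetric. If the program is well-posed, then $N$ is positive semidefinite by the first part of the proof. Thus $J_\rho$ is the resolvent of a monotone operator and is nonexpansive. The multipliers stay bounded, and every run succeeds for every $\varphi$. A well-posed affine counterexample therefore cannot be a quadratic program.

### 2.2 The Modified Method

**Algorithm 2.6.** *(Modified ALM) Fix $u^{\max}\ge0$ and run Algorithm 2.3, but let $u^k$ in (S.1) be any element of $[0,u^{\max}]^m$.*

No additional condition on $\varphi$ or $g$ is needed for this method.

**Theorem 2.7.** *If (1) is well-posed, then every run of Algorithm 2.6 succeeds.*

*Proof.* If $\rho_k\to\infty$, apply Lemma 2.2. Otherwise, (5) gives $\lambda^{k+1}-u^k\to0$. Then $(\lambda^k)$ is bounded, and all its limit points lie in $\Lambda$ by (4). □

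## 3 An Example

Let $d\ge2$ and $m=3d$. We split a vector $z\in\mathbb R^m$ into three *blocks* $(z_{j,1},\dots,z_{j,d})$, where $j\in\{1,2,3\}$ is read modulo 3. Let $\psi:\mathbb R\to\mathbb R$ be smooth and nondecreasing, with $\psi(s)=s-1$ for $s\le2$. Define
$$G_{j,1}(z)=1-z_{j-1,d},\qquad G_{j,i}(z)=\psi(z_{j,i-1})\quad(2\le i\le d).$$
Two players control $y\in\mathbb R^m$ and $z\in\mathbb R^m$, respectively. They have the same strongly convex cost $f(y,z)=\frac12\|y\|^2+\frac12\|y-z\|^2$, and they solve
$$\min_y\ f(y,z)\quad\text{s.t.}\quad y\ge z+G(z),\qquad\qquad\min_z\ f(y,z). \tag{7}$$
For every $z$, the feasible set of the first player is a translated orthant. In particular, it is nonempty and satisfies the linear independence constraint qualification everywhere.

With $x=(y,z)$ and $g(x)=z+G(z)-y$, the first equation in (1) reads
$$2y-z-\lambda=0,\qquad z-y=0.$$
Thus $x(\lambda)=(\lambda,\lambda)$ and $g(x(\lambda))=G(\lambda)$, in agreement with Section 2.

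**Lemma 3.1.** *The game (7) is well-posed, and $\Lambda=\{(1,\dots,1)\}$.*

*Proof.* Fix $\rho$ and $u$. In the equation of (3) with index $(1,1)$, replace $\lambda_{3,d}$ by a parameter $s$. The equations then determine $\lambda_{1,1},\dots,\lambda_{3,d}$ one after another. Denote the last value by $\Phi_u(s)$. It is continuous in $(u,s)$. It is nonincreasing in $s$, because three of the composed maps are nonincreasing and the others are nondecreasing.

Hence $\Phi_u$ has exactly one fixed point $s(u)$, and
$$|s(u')-s(u)|\le|\Phi_{u'}(s(u))-\Phi_u(s(u))|.$$
This proves part (a) of Definition 2.1.

Let $\lambda\in\Lambda$. From $G(\lambda)\le0$ we get $\lambda_{j,d}\ge1$ for all $j$. Complementarity now gives successively $\lambda_{j,d-1}=1,\dots,\lambda_{j,1}=1$, and finally $\lambda_{j-1,d}=1$. Conversely, $G(1,\dots,1)=0$. □

We consider two instances of (7).

* **Case A (affine).** Let $q\ge1$ be an integer, $d=2q$, and $\psi(s)=s-1$ for all $s$. We admit every update function satisfying $\varphi(\rho)\le\Gamma\rho^q$ for some $\Gamma>1$ and all $\rho\ge1$.
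* **Case B (nonlinear).** Let $\varphi$ be any update function, let $d=2$, and choose $\psi$ with $\psi(s)\ge\varphi(\varphi(s))$ for $s\ge3$. This is possible because $\varphi$ is nondecreasing and finite.

### 3.1 The Standard Method

Our main result is the following.

**Theorem 3.2.** *Consider the game (7) in Case A or B. For all $\rho_0>0$, $\tau\in(0,1)$ and $\beta>0$, there is an $R$ with the following property. If $\lambda^0_{3,d}\ge R$ and all other components of $\lambda^0$ lie in $[0,\beta]$, then the unique run of Algorithm 2.3 satisfies*
$$\|x^k\|\to\infty,\qquad\rho_k\to\infty,\qquad\limsup_{k\to\infty}\|g(x^k)_+\|=\infty. \tag{8}$$

Let $(a,b,c)$ denote the blocks of $\lambda$ in any of their three cyclic orders. The iteration reads
$$b_1^{k+1}=\big(b_1^k+\rho_k(1-a_d^{k+1})\big)_+,\qquad b_i^{k+1}=\big(b_i^k+\rho_k\psi(b_{i-1}^{k+1})\big)_+\quad(2\le i\le d), \tag{9}$$
and likewise after a cyclic permutation of $(a,b,c)$. Since $\psi\ge-1$ on $[0,\infty)$, we have
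$$b_i^{k+1}\ge b_i^k-\rho_k\qquad(2\le i\le d). \tag{10}$$

The mechanism is as follows. While $c_d$ is large, it holds block $a$ at zero, and this lets block $b$ grow. By (10), $c_d$ can decrease only slowly. When it has run out, $b_d$ is large enough to take over its role. The first lemma quantifies this growth.

Put $\bar\rho=4^{q+1}\Gamma^2$ in Case A and $\bar\rho=3$ in Case B.

**Lemma 3.3.** *Let $k\ge1$, $\rho_{k-1}\ge\bar\rho$ and $a^k=0$. Then $b_i^k\ge\rho_{k-1}$ for all $i$, and $b_d^{k+1}\ge2\rho_{k+1}$.*

*Proof.* Write $\rho=\rho_{k-1}$ and $\sigma=\rho_k$. By (9), we have $b_1^k\ge\rho$.

In Case A, we use $\psi(s)\ge s/2$ for $s\ge2$. Induction on $i$ gives $b_i^k\ge\rho^i/2^{i-1}\ge\rho$. Since $\sigma\le\Gamma\rho^q$,
$$b_{q+1}^k\ge\frac{\bar\rho\,\sigma}{2^q\Gamma}=2^{q+2}\Gamma\sigma.$$
By (10), $b_{q+1}^{k+1}\ge2^{q+1}\Gamma\sigma$. Applying (9) to the remaining $q-1$ components yields
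$$b_d^{k+1}\ge2^{q+1}\Gamma\sigma\,(\sigma/2)^{q-1}=4\Gamma\sigma^q\ge4\rho_{k+1}.$$

In Case B, we have $b_2^k\ge\rho\,\psi(\rho)\ge3\varphi(\varphi(\rho))\ge3\rho_{k+1}\ge\rho$. Then (10) gives $b_2^{k+1}\ge2\rho_{k+1}$. □

Call a block $b$ *ordered* if $b_{i-1}\ge1$ implies $b_i\ge1$ for $i=2,\dots,d$.

**Lemma 3.4.** *The block $b^{k+1}$ is ordered if either*

*(a) all components of $b^k$ are at least 1, or*

*(b) $b^k$ is ordered and $a_d^{k+1}\ge1$.*

*Proof.* By (9), $b_{i-1}^{k+1}\ge1$ implies $b_i^{k+1}\ge b_i^k$. This proves (a).

In case (b), the components of $b^k$ below 1 are those with $i\le l$, for some $0\le l\le d$. By (9) and induction on $i$, none of them increases. Hence $b_{i-1}^{k+1}\ge1$ implies $i-1>l$, and then $b_i^{k+1}\ge b_i^k\ge1$. □

Call an index $k\ge1$ *critical* if $\rho_{k-1}\ge\bar\rho$ and, for one of the cyclic orders $(a,b,c)$, the block $a^k$ is zero and $c^k$ is ordered.

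**Lemma 3.5.** *If $k$ is critical, then so is $k+1$ or $k+2$. A run with a critical index satisfies (8).*

*Proof.* By Lemma 3.3, $b_d^{k+1}\ge2\rho_{k+1}\ge1$. Hence $c^{k+1}$ is ordered by Lemma 3.4(b). If $c_d^{k+1}\ge1$, then (9) gives $a^{k+1}=0$, and $k+1$ is critical.

Suppose that $c_d^{k+1}<1$. Since $c^{k+1}$ is ordered, all its components are below 1. By (10), $b_d^{k+2}\ge\rho_{k+1}\ge2$. Therefore, successively for $i=1,\dots,d$,
$$c_i^{k+2}\le(c_i^{k+1}-\rho_{k+1})_+=0.$$
Lemma 3.3, applied at the index $k+2$ to the order $(c,a,b)$, now gives $a_d^{k+2}\ge1$. All components of $b^k$ are at least 1 by Lemma 3.3, so $b^{k+1}$ is ordered by Lemma 3.4(a). Then $b^{k+2}$ is ordered by Lemma 3.4(b). Thus $k+2$ is critical for the order $(c,a,b)$.

It follows that one critical index produces infinitely many. At each of them,
$$V^k\ge\|g(x^k)_+\|\ge\psi(b_1^k)\ge\rho_{k-1}-1\ge2.$$
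Hence $V^k\not\to0$. This implies $\rho_k\to\infty$, and so the constraint violation is unbounded. Finally, every large $k$ is critical or immediately follows a critical index. In both cases, Lemma 3.3 gives $\|x^k\|\ge\|\lambda^k\|\ge\rho_{k-1}$. □

It remains to show that a critical index is reached.

*Proof of Theorem 3.2.* Let $a,b,c$ be the blocks $1,2,3$. Put $\hat\rho_0=\rho_0$ and $\hat\rho_{k+1}=\varphi(\hat\rho_k)$, so that $\rho_0\le\rho_k\le\hat\rho_k$. For any prescribed $L$, inequality (10) shows that
$$c_d^k\ge2\qquad(1\le k\le L) \tag{11}$$
if $R$ is large enough. By (9) and induction, all components of $\lambda^k$ other than $c_d^k$ have upper bounds which depend only on $k$, $\beta$, $\psi$, $d$ and the numbers $\hat\rho_l$.

While (11) holds, $a_1$ decreases by at least $\rho_0$ per iteration until it reaches zero, and it then stays there. Afterwards the same happens to $a_2,\dots,a_d$ in turn. Once $a=0$, the component $b_1$ increases by at least $\rho_0$ per iteration. Once $b_{i-1}\ge2$, so does $b_i$. Once $b_d\ge2$, the components $c_1,\dots,c_{d-1}$ decrease to zero in turn, again by at least $\rho_0$ per iteration.

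In view of the upper bounds, each of these stages is complete by an index which does not depend on $R$, $L$ or the particular $\lambda^0$. Hence there is a $K$, independent of these, such that
$$a^k=0,\qquad b_1^k,\dots,b_d^k\ge2,\qquad c_1^k=\dots=c_{d-1}^k=0\qquad(K\le k\le L).$$
For $K<k\le L$, equations (5), (9) and (11) now give
$$(V^k)^2=W_k:=2+\sum_{i=1}^{d-1}\psi(b_i^k)^2, \tag{12}$$
and $W_k$ is nondecreasing in $k$. So the penalty parameter is increased at every $k$ with $K<k<L$, and $\rho_{L-1}\ge\gamma^{L-K-2}\rho_0$.

Choose $L\ge K+2$ such that this bound is at least $\bar\rho$, and then choose $R$ such that (11) holds. The index $L$ is critical, and Lemma 3.5 applies. □

The large initial multiplier can also be produced by the method itself.

**Theorem 3.6.** *In Case A or B, let $\rho_0>0$ and $\tau\in(0,1)$. There is a well-posed game of the form (7), with a modified map $G$, with $3d+2$ constraints and with one KKT point, on which Algorithm 2.3 started at $\lambda^0=0$ satisfies (8). The game is smooth, and it is affine in Case A.*

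*Proof.* Add two components $v,w$ to the argument of $G$, put
$$G_v=\frac{2-v}{3\rho_0},\qquad G_w=1-v,$$
and add the term $Rw$ to $G_{3,d}$. In (3), the new equations determine first $v$ and then $w$, uniquely and continuously. The remaining equations are those of Lemma 3.1, with $u_{3,d}$ replaced by $u_{3,d}+\rho Rw$. Every KKT multiplier has $v=2$ and $w=0$. Thus the game is well-posed and has exactly one KKT point.

Starting from zero, we obtain
$$v^1=\tfrac12,\qquad w^1=\tfrac12\rho_0,\qquad0<2-v^k\le2\,(3/4)^k.$$
In particular, $c_d^1\ge\rho_0(R\rho_0/2-1)$. Inequality (10) remains valid, so (11) holds for large $R$.

For $k\ge5$ we have $1-v^k\le-\frac12$, and $w^4\le\hat\rho_0+\dots+\hat\rho_3$. Hence $w^k=0$ from an index on which does not depend on $R$. From then on, the three blocks obey (9). The equations of the block components other than $c_d$ are unchanged throughout.

We can therefore repeat the preceding proof with a larger $K$. The only difference is that $(V^k)^2$ in (12) has the additional term $(2-v^k)^2/(3\rho_0)^2$. Take $K$ so large that this term is less than $2(\tau^{-2}-1)$ for $k>K$. Since $W_k\ge2$, we get
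$$\tau^2(V^k)^2<\tau^2W_k+2(1-\tau^2)\le W_k\le(V^{k+1})^2\qquad(K<k<L).$$
The penalty parameter is thus increased as before, and the run reaches a critical index. □

Some dependence of the initial multiplier or the data on $\rho_0$ is unavoidable. For a fixed well-posed problem and a fixed $\lambda^0$, the proof of Theorem 2.4 shows that the run succeeds if $\rho_0$ is large enough.

### 3.2 The Modified Method

All games constructed above are well-posed and have one KKT point. Theorem 2.7 therefore gives the other half of the comparison.

**Corollary 3.7.** *On each game in Theorems 3.2 and 3.6, the whole sequence $(x^k,\lambda^k)$ of Algorithm 2.6 converges to the unique KKT point. This holds for all parameters, all starting points and all choices of $(u^k)$.*

In particular, the modified ALM converges with $\varphi(\rho)=\gamma\rho$ for $\gamma$ arbitrarily close to 1, even if its safeguarding box does not contain the multiplier.

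### 3.3 Numerical Results

Take Case A with $q=1$, which has six constraints, and $\lambda^0=(0,0;\,0,0;\,0,20)$. We use the parameters of [10]:
$$\rho_0=1,\qquad\tau=0.1,\qquad\varphi(\rho)=2\rho,\qquad u^{\max}=10^4.$$
In the modified method, $u^k$ is the projection of $\lambda^k$ onto the box. The iterates in Table 1 can be checked by hand from (3). Integer entries are exact, and decimal entries are rounded.

| $k$ | Standard: $\lambda^k$ | $\rho_k$ | Modified: $\lambda^k$ | $\rho_k$ |
|---|---|---|---|---|
| 1 | (0, 0; 1, 0; 1, 20) | $1$ | same | $1$ |
| 2 | (0, 0; 2, 1; 1, 20) | $2$ | same | $2$ |
| 3 | (0, 0; 4, 7; 0, 18) | $2^2$ | same | $2^2$ |
| 5 | (0, 0; 16, 155; 0, 6) | $2^4$ | same | $2^4$ |
| 6 | (16, 240; 0, 139; 0, 0) | $2^5$ | same | $2^5$ |
| 8 | (112, 8848; 0, 43; 0, 0) | $2^7$ | same | $2^7$ |
| 9 | (0, 8720; 0, 0; 128, 16256) | $2^8$ | same | $2^8$ |
| 14 | (0, 784; 0, 0; 8064, 43688064) | $2^{13}$ | (0, 784; 0, 0; 8064, 33036048) | $2^{13}$ |
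| 15 | (0, 0; 8192, 67100672; 0, 43679872) | $2^{14}$ | (0, 0; 8192, 67100672; 0, 1808) | $2^{14}$ |
| 16 | (0, 0; 24576, 469737472; 0, 43663488) | $2^{15}$ | (1.00, 1.50; 0.39, 1.00; 0.89, 1.00) | $2^{14}$ |

*Table 1: Selected iterates for the game (7). In both methods, $x^k=(\lambda^k,\lambda^k)$.*

Here $\bar\rho=64=\rho_7$, so the index 8 is critical. Lemma 3.5 therefore proves that the standard run diverges. In the modified run, the safeguard caps the component which holds the next block at zero. The cycle breaks once the penalty parameter exceeds this cap, and every component of $\lambda^{17}$ is within $10^{-4}$ of 1.

## 4 Final Remarks

For games, the difference between the two ALMs persists under strong convexity of the cost, a constraint qualification at every point, uniqueness of the equilibrium, and exact and unique subproblem solutions.

Our results also measure the penalty growth needed to do without the safeguard. Let $q^*(m)$ be the least positive integer $q$ with the following property: for every well-posed affine problem with at most $m$ constraints, there are $\gamma>1$, $\tau\in(0,1)$ and $\rho_0>0$ such that the standard ALM with $\varphi(\rho)=\gamma\max\{\rho,\rho^q\}$ succeeds from every $\lambda^0\ge0$. Theorems 2.5 and 3.2 give
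$$\frac m6<q^*(m)\le m+1.$$
For $m\ge6$, such a guarantee thus requires an update under which the successive values of the penalty parameter grow doubly exponentially. The modified ALM needs only geometric growth.

We have not determined $q^*(m)$ exactly, nor whether six constraints are the fewest for which every factor $\gamma$ fails. Our lower bounds concern updates whose size is a function of the current penalty parameter. They do not cover rules which make $\rho_k$ large compared with $\|\lambda^k\|$. By Lemma 2.2, such rules have the same stabilizing effect as a safeguard.
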